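# A One-Point Proof of the Threshold for Model-Targeted Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-targeted data poisoning adds training data so that a parameter chosen by the attacker becomes stationary. For linear models, Lu, Kamath and Yu (2023) showed that this is possible exactly when the poisoning proportion passes an explicit threshold. Their proof solves a scalar problem over all distributions and then transports the solution onto a line. In this work, we give a simpler proof that examines one data point at a time: a target is reachable iff a single point satisfies a single inequality. The threshold, its boundary case and an explicit optimal attack all follow from this criterion. We also show that a domain condition implicit in the original theorem cannot be omitted, and we treat the degenerate targets that the theorem excludes.

## 1 Introduction

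A learner that collects data from untrusted sources can be steered by whoever supplies part of that data. In a model-targeted attack (Koh et al., 2022; Suya et al., 2021), the attacker fixes a parameter $\mathbf w$ and adds points whose gradients cancel the gradient of the clean data at $\mathbf w$. The basic question is how much data this takes.

Lu, Kamath and Yu (2023), henceforth LKY, answered this question for linear models with an arbitrary univariate loss. Their main result (Theorem 2 there) is a sharp threshold on the poisoning proportion $\lambda$.

In this work we assign each data point $\mathbf z$ a number $\rho(\mathbf z)$, the rate at which substituting it for clean data cancels the gradient in the direction $\mathbf w$. Any successful attack has average rate $1/\lambda$, so one of its points has at least that rate. Conversely, one such point already gives an attack: align it with the clean gradient, and dilute it with clean data until it no longer overshoots.

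Our contributions are the following:

- We prove the threshold theorem, including its boundary case, from one averaging step and one explicit mixture (Section 3.2). The proof invokes no other result.
- We state the condition on the data domain that the original proof needs, and show that the theorem is false without it.
- As complements, which the main proof does not use, we treat degenerate targets and multiple outputs (Section 3.3) and give exact attacks with finitely many points (Section 4).

## 2 Background

LKY derive their threshold from their Theorem 5, and we know of no other proof for general losses. They form the set $\mathbb J$ of all possible means of $\langle\mathbf w,\mathbf g(\mathbf z)\rangle$, where $\mathbf g(\mathbf z)$ is the gradient at the data point $\mathbf z$. They choose a distribution with the required mean, push it forward onto the line spanned by the clean gradient, and compute the gradient of the image. Two further steps are left to the reader: identifying $\mathbb J$ as an interval with the correct endpoints included, and solving the resulting pair of inequalities.

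That argument is already short, and we keep its two geometric ideas: take the inner product with $\mathbf w$, and place the poison along the clean gradient. What we remove is the intermediate problem over distributions (Table 1).

*Table 1: The steps in the two proofs.*

| Step | LKY | This work |
|---|---|---|
| Describe all attainable means | needed | not needed |
| Transport a distribution | needed | not needed |
| Poisoning distribution | image of a solution to the scalar problem | one explicit point, plus clean data |
| Condition to solve for $\lambda$ | two-sided | $\lambda\rho(\mathbf z)\ge1$ |

Concentrated attacks have appeared before. LKY (Appendix C.6) solve for one repeated point in the case of logistic regression. Koh et al. (2022) show that two distinct points suffice for binary SVMs and logistic regression under convex constraints on each class. Spending unused budget on clean data is also a familiar device. It underlies the monotonicity in $\lambda$ noted by LKY; see also Suya et al. (2023, Theorem 4.5).

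**Connection with Machine Teaching:** Liu and Zhu (2016) count the examples needed to teach a regularized linear learner, where the gradient of the regularizer plays the part of the clean gradient. Their Theorem 2 obtains a lower bound by projecting the optimality condition onto the target. For SVMs and logistic regression they match this bound with a repeated point, by a separate calculation for each loss. The constant in our Example 2 already appears in their work. Dilution lets us avoid any calculation that depends on the loss.

## 3 Theoretical Results

In this section we prove the threshold theorem and illustrate it. Proofs of the complementary results are deferred to Appendix A.

**Notation and Preliminaries.** Data points $\mathbf z=(\mathbf x,y)$ lie in a domain $\mathbb Z\subseteq\mathbb R^d\times\mathbb Y$. The target $\mathbf w$ is fixed, and $\mathbf g(\mathbf z)=\nabla_{\mathbf w}\ell(\mathbf z;\mathbf w)$ is the gradient of the loss, assumed measurable in $\mathbf z$. Let $\mathcal P$ be the set of distributions $\nu$ on $\mathbb Z$ under which $\mathbf g$ is integrable, and write $\mathbf g(\nu)=\mathbb E_\nu\,\mathbf g$. The clean distribution is $\mu\in\mathcal P$. The attacker chooses from a convex set $\Gamma\subseteq\mathcal P$ that contains $\mu$. We write $\delta_{\mathbf z}$ for a point mass, $\lambda\in[0,1]$ for the poisoning proportion, and $\varepsilon_d=\lambda/(1-\lambda)$ for the ratio of poisoned to clean data.

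### 3.1 Model Poisoning Reachability

**Definition 1 (LKY).** The target $\mathbf w$ is *$\lambda$-poisoning reachable* if $(1-\lambda)\mathbf g(\mu)+\lambda\mathbf g(\nu)=\mathbf 0$ for some $\nu\in\Gamma$.

Theorem 1 of LKY restates this definition in terms of sets. We use it in the form

$$\lambda\,[\mathbf g(\mu)-\mathbf g(\nu)]=\mathbf g(\mu).\tag{1}$$

### 3.2 Scalar Output Linear Models

Let $\ell(\mathbf z;\mathbf w)=l(\mathbf w^\top\mathbf x,y)$, so that $\mathbf g(\mathbf z)=l'(\mathbf w^\top\mathbf x,y)\,\mathbf x$. We assume neither convexity of $l$ nor continuity of $l'$, and $l'$ may be a choice of subgradient (see Remark 2). Put

$$s=\langle\mathbf w,\mathbf g(\mu)\rangle,\qquad a=\inf_{\mathbf z\in\mathbb Z}\langle\mathbf w,\mathbf g(\mathbf z)\rangle,\qquad b=\sup_{\mathbf z\in\mathbb Z}\langle\mathbf w,\mathbf g(\mathbf z)\rangle.$$

Here $\langle\mathbf w,\mathbf g(\mathbf z)\rangle=(\mathbf w^\top\mathbf x)\,l'(\mathbf w^\top\mathbf x,y)$, and $a\le s\le b$. For $u\neq0$ we read $u/\infty$ as $0$, and $u/0$ as infinity with the sign of $u$.

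**Theorem 1 (Threshold; LKY, Theorem 2).** *Suppose that $\Gamma=\mathcal P$, that $s\ne0$, and that*

$$\mathbf z^*:=\Big(\frac{\mathbf w^\top\mathbf x}{s}\,\mathbf g(\mu),\;y\Big)\in\mathbb Z\quad\text{for all }\mathbf z=(\mathbf x,y)\in\mathbb Z,\tag{2}$$

*which is automatic when $\mathbb Z=\mathbb R^d\times\mathbb Y$. Then $\mathbf w$ is $\lambda$-poisoning reachable iff either*

$$\lambda>\lambda_*:=\max\Big\{\frac{s}{s-a},\ \frac{-s}{b-s}\Big\},$$

*or $\lambda=\lambda_*$ and the relevant extremum ($a$ if $s>0$, $b$ if $s<0$) is attained.*

*Proof.* Let $\rho(\mathbf z)=1-\langle\mathbf w,\mathbf g(\mathbf z)\rangle/s$. Its supremum is $(s-a)/s$ if $s>0$ and $(s-b)/s$ if $s<0$. Hence $1/\sup\rho=\lambda_*$, since the other entry of the maximum is nonpositive. The condition in the theorem therefore says exactly that

$$\lambda\rho(\mathbf z)\ge1\quad\text{for some }\mathbf z\in\mathbb Z.\tag{3}$$

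If $\nu$ satisfies (1), taking the inner product with $\mathbf w/s$ gives $\mathbb E_\nu[\lambda\rho]=1$. Some value is at least the mean, so (3) holds.

Conversely, let $\mathbf z$ satisfy (3). The point $\mathbf z^*$ has the same prediction $\mathbf w^\top\mathbf x$ and the same label as $\mathbf z$, so

$$\mathbf g(\mathbf z^*)=l'(\mathbf w^\top\mathbf x,y)\,\frac{\mathbf w^\top\mathbf x}{s}\,\mathbf g(\mu)=(1-\rho(\mathbf z))\,\mathbf g(\mu).$$

Take $\theta=1/(\lambda\rho(\mathbf z))\in(0,1]$ and $\nu=\theta\,\delta_{\mathbf z^*}+(1-\theta)\mu$. Then

$$\lambda\,[\mathbf g(\mu)-\mathbf g(\nu)]=\lambda\theta\rho(\mathbf z)\,\mathbf g(\mu)=\mathbf g(\mu),$$

which is (1). $\square$

The necessity argument holds for every $\mathbb Z$ and every $\Gamma$. The sufficiency argument needs only that $\Gamma$ contain the one point mass $\delta_{\mathbf z^*}$. Remark 1 recovers LKY's version for general $\Gamma$. Their Corollary 1 on margin classifiers is the case where the label is absorbed into $\mathbf x$.

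**Example 1 (Least-square regression).** Let $l(t,y)=\frac12(t-y)^2$ on $\mathbb R^d\times\mathbb R$, with $s\ne0$. Since $t(t-y)$ takes all real values, $\rho$ is unbounded above and every $\lambda>0$ succeeds.

**Example 2 (Logistic regression).** Let $l(t)=\log(1+e^{-t})$ on $\mathbb R^d$, so that $t\,l'(t)=-t/(1+e^t)$. Define $\omega\approx0.278$ by $\omega e^{\omega}=1/e$. The inequality $ue^u\ge-1/e$ at $u=\omega-t$ rearranges to $t/(1+e^t)\le\omega$, with equality at $t=1+\omega$. Thus $a=-\omega$ is attained, while $b=\infty$. If $s<0$, every $\lambda>0$ succeeds. If $s>0$, the target is reachable iff $\varepsilon_d\ge s/\omega$, and the same point $(1+\omega)\mathbf g(\mu)/s$ serves for every such budget.

Condition (2) is not printed in LKY's Theorem 2, and their Remark 2 asserts the result for any domain. Their derivation does need it: it is the hypothesis $\Gamma\supseteq T_\#\Pi$ of their Theorem 5, with $T(\mathbf z)=\mathbf z^*$ and $\Pi=\Gamma=\mathcal P$. The next example shows that no proof can simply omit it.

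**Example 3 (Box constraints).** Let $\mathbb Z=[0,1]^2\times\{\pm1\}$, $l(t,y)=\log(1+e^{-yt})$ and $\mathbf w=(1,0)$. Let $\mu$ be the point mass at $((0.1,1),+1)$, and put $p=1/(1+e^{0.1})\in(\frac13,\frac12)$. Then $\mathbf g(\mu)=-p\,(0.1,1)$, so $-\frac1{20}<s<0$. The point $((1,0),-1)$ shows that $b>\frac12$, and hence $\lambda_*<\frac1{10}$.

However, every gradient on $\mathbb Z$ has second coordinate at most $1$. At $\lambda=\frac14$, the mixed gradient therefore has second coordinate at most $-\frac34p+\frac14<0$. The target is not reachable, although $\lambda>\lambda_*$.

### 3.3 Multiple Output Linear Models

Now let $W\in\mathbb R^{d\times c}$ and $\ell(\mathbf z;W)=l(W^\top\mathbf x,\mathbf y)$. The gradient is $G(\mathbf z)=\mathbf x\,\mathbf q(\mathbf z)^\top$, where $\mathbf q(\mathbf z)=\nabla l(W^\top\mathbf x,\mathbf y)$.

**Theorem 2 (Multiclass).** *Let $\mathbb Z=\mathbb R^d\times\mathbb Y$ and $\Gamma=\mathcal P$. If $W$ is $\lambda$-poisoning reachable, then*

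$$W^\top[(1-\lambda)G(\mu)+\lambda G(\nu)]=0\quad\text{for some }\nu\in\mathcal P.\tag{4}$$

*Conversely, if (4) holds, then:*

*(i) $W$ is $\lambda$-poisoning reachable, provided $W^\top G(\mu)$ is invertible;*

*(ii) $W$ is always $\lambda'$-poisoning reachable for every $\lambda'\in(\lambda,1]$.*

Necessity and part (i) form LKY's Theorem 3, and we do not claim to shorten their proof of it. Part (ii) shows that non-degeneracy can matter only at the threshold itself. For $c=1$ it also settles the case left out of Theorem 1: if $s=0$, then (4) holds at $\lambda=0$, so every positive proportion succeeds.

**Example 4 (Cross-entropy).** Let $c\ge2$, $\mathbf h=W^\top\mathbf x$ and $\mathbf q=\operatorname{softmax}(\mathbf h)-\mathbf y$, with $\mathbf y$ one-hot. The entries of $\mathbf q$ sum to zero, so $G(\mu)\mathbf 1=\mathbf 0$. Thus part (i) never applies to this loss, but part (ii) does.

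LKY's necessary condition also has a short derivation. Define $\omega_c>0$ by $\omega_ce^{\omega_c}=(c-1)/e$. If $y_i=1$ and $t_k=h_k-h_i$, then

$$\langle\mathbf h,\mathbf q\rangle+\omega_c=\frac{\omega_c+\sum_{k\ne i}(t_k+\omega_c)e^{t_k}}{1+\sum_{k\ne i}e^{t_k}}\ge0.$$

Indeed, $ue^u\ge-1/e$ bounds each summand in the numerator below by $-e^{-1-\omega_c}=-\omega_c/(c-1)$, with equality at $t_k=-1-\omega_c$. For $\lambda<1$, the trace of (4) then gives $\varepsilon_d\ge\langle W,G(\mu)\rangle/\omega_c$.

## 4 Gradient Canceling with One Point

The attack in Theorem 1 uses a real mixing weight $\theta$, which a finite poisoning set may not be able to realize. For differentiable losses no mixing is needed.

**Corollary 1 (One repeated point).** *In Theorem 1, suppose that $\mathbb Z=\mathbb R^d\times\mathbb Y$ and that each $l(\cdot,y)$ is differentiable on $\mathbb R$. If $\mathbf w$ is $\lambda$-poisoning reachable, then some point mass satisfies (1).*

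Consequently, with $n$ clean points, $k$ copies of one point cancel the gradient exactly whenever $\lambda=k/(n+k)$ meets the condition of Theorem 1. Otherwise no set of $k$ points does.

## 5 Conclusion and Future Work

The reachability threshold for scalar output linear models is the reciprocal of the best rate at which one point cancels the clean gradient. Averaging shows that no distribution does better, and dilution turns any sufficiently good point into an exact attack.

Like the original theorem, our result concerns stationarity and does not say which stationary point training selects. On domains that violate (2), such as the box in Example 3, the threshold is only a lower bound. Finding comparably explicit thresholds for these domains, and for condition (4) with several classes, is a natural next step.

## References

Koh, P. W., J. Steinhardt, and P. Liang (2022). "Stronger Data Poisoning Attacks Break Data Sanitization Defenses". *Machine Learning*, vol. 111. arXiv:1811.00741.

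Liu, J. and X. Zhu (2016). "The Teaching Dimension of Linear Learners". *Journal of Machine Learning Research*, vol. 17. arXiv:1512.02181.

Lu, Y., G. Kamath, and Y. Yu (2023). "Exploring the Limits of Model-Targeted Indiscriminate Data Poisoning Attacks". In: *ICML*, PMLR 202, pp. 22856–22879. arXiv:2303.03592.

Penrose, R. (1955). "A Generalized Inverse for Matrices". *Proceedings of the Cambridge Philosophical Society*, vol. 51, pp. 406–413.

Rudin, W. (1976). *Principles of Mathematical Analysis*. 3rd ed. McGraw-Hill.

Suliman, M. et al. (2024). "Towards a Re-evaluation of Data Forging Attacks in Practice". arXiv:2411.05658.

Suya, F., S. Mahloujifar, A. Suri, D. Evans, and Y. Tian (2021). "Model-Targeted Poisoning Attacks with Provable Convergence". In: *ICML*. arXiv:2006.16469.

Suya, F., X. Zhang, Y. Tian, and D. Evans (2023). "What Distributions are Robust to Indiscriminate Poisoning Attacks for Linear Learners?" In: *NeurIPS*. arXiv:2307.01073.

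## Appendix A: Proofs

**Remark 1 (General admissible sets).** Let $s\ne0$, and for $\pi\in\mathcal P$ let $\pi^*$ be the law of $\mathbf z^*$ when $\mathbf z\sim\pi$. In our notation, LKY's Theorem 5 says that (1) forces $\lambda\mathbb E_\nu\rho=1$, and that $\mathbf w$ is reachable if $\lambda\mathbb E_\pi\rho=1$ for some $\pi$ with $\pi^*\in\Gamma$.

We proved the first statement in Section 3.2. For the second, averaging our formula for $\mathbf g(\mathbf z^*)$ gives $\mathbf g(\pi^*)=(1-\mathbb E_\pi\rho)\,\mathbf g(\mu)$. So whenever $\lambda\mathbb E_\pi\rho\ge1$, the distribution $\theta\pi^*+(1-\theta)\mu\in\Gamma$ with $\theta=1/(\lambda\mathbb E_\pi\rho)$ satisfies (1). The case $\theta=1$ is their construction.

**Remark 2 (Subgradients).** To let each point choose its own subgradient, append the choice $q\in\partial l(\mathbf w^\top\mathbf x,y)$ to its label and set $\mathbf g(\mathbf z)=q\,\mathbf x$, keeping the choices for the clean data fixed. The same $q$ is a subgradient at $\mathbf z^*$, because the prediction is unchanged. The proof of Theorem 1 then applies verbatim.

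The next proof shifts the inputs without changing the outputs. Such shifts are also used in data forging (Suliman et al., 2024), and the algebra follows Penrose's (1955) common solution of $AX=C$ and $XB=D$.

*Proof of Theorem 2.* Necessity follows by multiplying the equation in Definition 1 by $W^\top$. Conversely, take $\nu$ as in (4) and put

$$R=(1-\lambda)G(\mu)+\lambda G(\nu),\qquad N=\{\mathbf v\in\mathbb R^c:\ \mathbf q^\top\mathbf v=0\ \ \nu\text{-almost surely}\}.$$

Then $W^\top R=0$. For $\mathbf v\in N$ we have $G(\nu)\mathbf v=\mathbf 0$, and so

$$R\mathbf v=(1-\lambda)G(\mu)\mathbf v.\tag{5}$$

We claim that $W$ is $\lambda$-poisoning reachable if $\lambda>0$ and $R$ vanishes on $N$. Let $\mathbf k=\mathbf q/(1+\|\mathbf q\|^2)$ and $M=\mathbb E_\nu\,\mathbf k\mathbf q^\top$. This matrix is symmetric and positive semidefinite, with kernel $N$. If $M^+$ is its pseudoinverse, then $M^+M$ is the orthogonal projection onto $N^\perp$, so $RM^+M=R$. Shift each point drawn from $\nu$ by

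$$\mathbf x\mapsto\mathbf x-\lambda^{-1}RM^+\mathbf k(\mathbf z).$$

Since $W^\top R=0$, the outputs do not change, and neither does $\mathbf q$. The gradient changes by the bounded matrix $-\lambda^{-1}RM^+\mathbf k\mathbf q^\top$, whose mean is $-R/\lambda$. The mixed gradient thus becomes zero, which proves the claim.

(i) If $W^\top G(\mu)$ is invertible, then (4) forces $\lambda>0$. For $\mathbf v\in N$, multiplying (5) by $W^\top$ and inverting gives $(1-\lambda)\mathbf v=\mathbf 0$. Hence $R\mathbf v=\mathbf 0$, and the claim applies.

(ii) Replace $(\lambda,\nu)$ by $\big(\lambda',\ \frac{\lambda}{\lambda'}\nu+(1-\frac{\lambda}{\lambda'})\mu\big)$, which leaves $R$ unchanged. The new poisoning distribution gives positive weight to $\mu$. So each $\mathbf v$ in the new $N$ satisfies $\mathbf q^\top\mathbf v=0$ $\mu$-almost surely, and hence $G(\mu)\mathbf v=\mathbf 0$. By (5), the claim applies at $\lambda'$. $\square$

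*Proof of Corollary 1.* Take $\mathbf z=(\mathbf x,y)$ satisfying (3), and let $f(t)=\lambda\,[1-t\,l'(t,y)/s]$. Then $f(0)=\lambda\le1\le f(\mathbf w^\top\mathbf x)$. Moreover, $f$ is a derivative, because

$$t\,l'(t,y)=\frac{d}{dt}\Big[t\,l(t,y)-\int_0^t l(u,y)\,du\Big].$$

Darboux's theorem states that a derivative on an interval takes every value between any two of its values (Rudin, 1976, Theorem 5.12). Hence $f(t)=1$ for some $t$. For the point mass $\nu$ at $(t\,\mathbf g(\mu)/s,\ y)$, the left side of (1) equals $f(t)\,\mathbf g(\mu)=\mathbf g(\mu)$. $\square$
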